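# Affordable Adaptive Questionnaires Are Shallow

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert whose answers select the later questions may gain by misreporting. The standard remedies have a cost that is proportional to the size of the question bank or exponential in the depth. We show that, when beliefs may be correlated, a combination of these two remedies is within a quasi-polynomial of the cheapest mechanism of any kind. Suppose some mechanism with payments in $[0,B]$ gives a unit incentive to reveal the conclusion of a depth-$d$ questionnaire. We prove that the same conclusion can be reached in $O(\log B)$ rounds of $O(dB)$ simultaneous questions, however large the bank. The first bound is optimal, and the second is optimal up to logarithmic factors. We also construct the *Localized Scoring Rule*, which replaces any such mechanism by a jointly strictly proper rule with budget $O(B)$ and $O(\log dB)$ expected rounds. It reaches the conclusion for slightly more confident experts than the original mechanism does.

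## 1 Introduction

Ling and Manek [1] introduced Joint Strictly Proper Scoring Rules (J-SPSRs), which reward honesty even when answers determine what is asked next. They constructed a multiplicative quadratic rule. They then asked which other J-SPSRs exist, and whether deeply nested questionnaires can be paid for cheaply.

We study both questions with only the question-setter's *goal* held fixed. She may reorder the questions, add decoys, randomize, accept arbitrary messages and observe every outcome. Her mechanism must work however the expert believes the events to be correlated. We prove two main results.

1. **A budget of $B$ supports only $O(\log B)$ essential rounds of adaptivity** (Theorem 2). Any further depth can be removed by asking polynomially many questions at once.
2. **J-SPSRs lose little against arbitrary mechanisms** (Theorem 3). Every mechanism can be replaced by a shallow questionnaire that asks only for probabilities, scores only the events it asks about, and makes honesty uniquely optimal.

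Neither bound depends on the size of the bank. The usual revelation principle gives no such guarantee, because it asks the expert for his entire belief.

Earlier work pays for adaptivity in particular ways. These include weighting scores by inverse selection probabilities [3], drawing the paid question from the whole bank [4], and scaling rewards geometrically across rounds [1, 5]. Optimal bounded scoring rules have been studied for fixed lists of questions [6, 7]. Fadel and Segal [8] ask how much extra communication incentives require in mechanism design. We know of no earlier result that bounds the rounds needed for an arbitrary questionnaire in terms of its budget.

### 1.1 Motivation

Consider a survey that opens with *Will oil prices rise this quarter?* A yes leads to a question about airlines, and a no leads to one about refiners. The branching continues for $d$ levels, so the bank has $2^d-1$ questions. An expert who knows a great deal about refiners is tempted to answer no, whatever he thinks about oil.

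The setter can make him indifferent to the route by giving every question in the bank the same expected stake. She can also make each answer worth more than everything after it. Both methods cost $2^{\Omega(d)}$ times the smallest stake.

She can combine them by asking a batch of questions at equal stakes, choosing the next batch from the answers, and scaling only between batches. This is cheap when a few small batches suffice. Our aim is to show that no other questionnaire is cheap, under any payment scheme.

## 2 Problem Formulation

**Questions** There are $N$ binary events, with outcome vector $a\in\{0,1\}^N$. Question $i$ concerns event $i$.

**Transitions** The setter's goal is given by a *plan*. This is a binary decision tree of depth $d\ge1$, with questions at its internal nodes and *conclusions* at its leaves. It computes a function $f$ on $\{0,1\}^N$. A conclusion may be a single decision or the whole list of answers.

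**Beliefs** The expert is risk neutral. His belief is an arbitrary distribution $P$ on $\{0,1\}^N$, with marginals $p\in[0,1]^N$. For $0<\gamma\le\frac12$, we call $p$ *$\gamma$-clear* if some root-to-leaf path has $p_i\ge\frac12+\gamma$ wherever it takes branch 1, and $p_i\le\frac12-\gamma$ wherever it takes branch 0. This path is unique, and we write $f(p)$ for its conclusion. Nothing is assumed about questions off the path.

**Outcomes** A *mechanism* is any protocol that interacts with the expert, announces a conclusion, and then observes $a$ and pays him. A strategy $\sigma$ determines a distribution over conclusions and an expected payment $S_\sigma(a)$. The mechanism has *budget* $B$ if all payments lie in $[0,B]$. We always take $B\ge2$, and we write
$$V(P)=\sup_\sigma \mathbb E_{a\sim P}\,S_\sigma(a).$$

Any rule can be scaled down, so a budget is meaningful only relative to the incentive it provides.

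**Definition 1. Eliciting a plan**
A mechanism *$\gamma$-elicits* the plan if, for every $P$ with $\gamma$-clear marginals $p$, every strategy earning more than $V(P)-1$ leads to the conclusion $f(p)$ with probability greater than $\frac12$.

In our constructions, each pure strategy determines the conclusion. It then suffices to check that every pure strategy with a wrong conclusion loses at least 2. We shift payments by constants without comment.

**Definition 2. J-SPSR** (after [1])
Consider a questionnaire that asks for probabilities $q_i$ in rounds, and whose payment uses only the outcomes of the events asked about. Its payment rule is a *J-SPSR* if, for every $P$, always answering $q_i=p_i$ earns strictly more than any strategy that misreports with positive probability.

**Definition 3. Schedules**
An *$(r,K)$-schedule* is a deterministic procedure that computes $f(x)$ for every $x\in\{0,1\}^N$ in at most $r$ rounds. Each round reads at most $K$ new bits, chosen from the results of earlier rounds.

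Schedules involve no incentives. They measure how much adaptivity the conclusion needs.

For a convex function $F$, we write
$$J_F(z,z')=\tfrac12F(z)+\tfrac12F(z')-F\big(\tfrac{z+z'}2\big).$$
We use the Savage–McCarthy principle that paying by a tangent to a convex function rewards honest reports [2].

## 3 Additive Scoring Rules

We first record the two standard remedies.

### 3.1 Paying for the whole bank

Suppose a questionnaire with deterministic transitions has asked the set $A$ of questions. Ask one more question $j$, drawn uniformly from outside $A$, and pay
$$S^{\rm bank}=\frac1N\sum_{i\in A}\big(1-(q_i-a_i)^2\big)+\frac{N-|A|}{N}\big(1-(q_j-a_j)^2\big).\tag{1}$$
The last term is omitted if $|A|=N$. This is a version of the device in [4].

Fix a pure strategy. For $i\notin A$, let $q_i$ be the answer it gives when $j=i$. Whatever $A$ is,
$$\mathbb E\,S^{\rm bank}=1-\frac1N\sum_{i=1}^N\big(p_i(1-p_i)+(q_i-p_i)^2\big).\tag{2}$$
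So (1) is a J-SPSR with budget 1. Its incentives have size $1/N$, and we will use it only to break ties.

### 3.2 Scaling between rounds

Applying the scaling of [1, Section 3.1] to batches gives the following bound.

**Theorem 1**
*A plan with an $(r,K)$-schedule can be $\gamma$-elicited by an additive rule with budget $2\big(1+\frac K{2\gamma}\big)^r$.*

Appendix A contains the proof. The next section proves a converse.

## 4 The Localized Scoring Rule

Throughout this section, some mechanism $\gamma$-elicits a plan of depth $d$ with budget $B$, where $\gamma<\frac12$. We extract a convex function from the mechanism and modify it to depend locally on few coordinates. We then show that convexity lets us find the important coordinates in few rounds.

### 4.1 Localizing the Value Function

For $z\in[0,1]^N$, let
$$G(z)=\min\{V(P): P\text{ has marginals }z\}.$$

**Lemma 1**
*$G$ is convex and lower semicontinuous, with values in $[0,B]$. If $z,z'$ are $\gamma$-clear and $f(z)\ne f(z')$, then $J_G(z,z')\ge\frac12$.*

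*Proof.* $V$ is a supremum of linear functions with coefficients in $[0,B]$, so it is convex and continuous. The set of beliefs is compact, and marginals are linear in the belief. Hence the minimum exists, and $G$ is convex and lower semicontinuous.

Let $P,P'$ attain $G(z),G(z')$. No strategy produces two different conclusions each with probability greater than $\frac12$. Every strategy therefore loses at least 1 under $P$ or under $P'$. It follows that
$$G\big(\tfrac{z+z'}2\big)\le V\big(\tfrac{P+P'}2\big)\le\tfrac12\big(V(P)+V(P')-1\big).\qquad\square$$

The function $G$ may depend on the whole bank. For example, the mechanism might let the expert bet on whichever event he knows best. The next construction removes such dependence.

A *box* is a product $R=R_1\times\dots\times R_N$ of closed subintervals of $[0,1]$, possibly single points. With $|R_i|$ denoting length, define
$$\Phi(R)=\max_{y\in R}G(y)+\frac1{4d}\sum_{i=1}^N\big(1-|R_i|\big),\qquad H_0(z)=\min_{R\ni z}\Phi(R).\tag{3}$$
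The expert is credited with the best point of a box around his belief, and narrowing a side of the box incurs a fee. The fee is low enough that fixing a whole path of the plan costs at most $\frac14$. It is high enough that only $O(dB)$ sides can be narrowed substantially.

Choose $\delta\in(0,\frac14)$ such that $\gamma'=\gamma/(1-4\delta)\le\frac12$. Put
$$I=[2\delta,1-2\delta]^N,\qquad I^+=[\delta,1-\delta]^N,\qquad m=\frac{4dB}\delta,\qquad\lambda=\frac{B^2}{\delta^2}.$$
The coordinatewise map $\varphi(p)=2\delta+(1-4\delta)p$ sends the cube onto $I$. It sends $\gamma'$-clear points to $\gamma$-clear points with the same conclusion. Finally, we smooth $H_0$ by setting
$$H(z)=\min_{y\in[0,1]^N}\big(H_0(y)+\lambda\|z-y\|_2^2\big)=\min_R\big(\Phi(R)+\lambda\operatorname{dist}(z,R)^2\big).\tag{4}$$

**Lemma 2**

*(a) $H$ is convex and differentiable, with $0\le H\le B$ on the cube and $\|\nabla H\|_1\le B/(2\delta)$ on $I$. For all $z,z'$,*
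$$\|\nabla H(z)-\nabla H(z')\|_2^2\le2\lambda\,\langle\nabla H(z)-\nabla H(z'),\,z-z'\rangle.\tag{5}$$

*(b) If $p,p'$ are $\gamma'$-clear and $f(p)\neq f(p')$, then $J_H(\varphi(p),\varphi(p'))\ge\frac18$.*

*(c) Each $z\in I$ has a set $T(z)$ of at most $m$ coordinates such that $H(y)=H(z)$ for every $y\in I^+$ agreeing with $z$ on $T(z)$. In particular, $\nabla H(z)$ is supported on $T(z)$.*

*Proof.* (a) The maximum of $G$ on a box is attained at a corner. Hence $\Phi$ is lower semicontinuous in the endpoints of the box. By compactness, the minima in (3) and (4) exist and $H_0$ is lower semicontinuous.

For $t\in[0,1]$, the box $tR+(1-t)R'$ consists of the points $ty+(1-t)y'$ with $y\in R$ and $y'\in R'$. Its side lengths are the corresponding averages. Thus
$$\Phi(tR+(1-t)R')\le t\Phi(R)+(1-t)\Phi(R'),$$
and $H_0$ is convex. Taking $R$ to be the whole cube gives $0\le H\le H_0\le B$ on the cube.

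We use a standard fact about Moreau envelopes [9, Section 12.4]. For a proper, lower semicontinuous, convex $H_0$, the envelope (4) is convex and differentiable, and $\nabla H/(2\lambda)$ is firmly nonexpansive. The last property is (5).

Let $g$ be a subgradient of $H$ or of $H_0$ at $z\in I$. The point $z+2\delta\operatorname{sign}(g)$ lies in the cube, so $2\delta\|g\|_1\le B$.

(b) Let $z=\varphi(p)$ and $z'=\varphi(p')$. Take an optimal box for $H_0(z)$, and replace its $i$th side by $\{z_i\}$ for each question $i$ on the path of $z$. The resulting box $R$ satisfies $\Phi(R)\le H_0(z)+\frac14$. Every point of $R$ is $\gamma$-clear with conclusion $f(p)$. Construct $R'$ from $z'$ in the same way.

Lemma 1 applies to every pair in $R\times R'$. Therefore
$$H_0\big(\tfrac{z+z'}2\big)\le\Phi\big(\tfrac{R+R'}2\big)\le\tfrac12\Phi(R)+\tfrac12\Phi(R')-\tfrac12,$$
which gives $J_{H_0}(z,z')\ge\frac14$.

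For a subgradient $g$ of $H_0$ at $z$, the subgradient inequality in (4) gives
$$H(z)\ge H_0(z)-\frac{\|g\|_2^2}{4\lambda}\ge H_0(z)-\frac1{16}.$$
The same holds at $z'$. Since $H\le H_0$ at the midpoint, (b) follows.

(c) Let $R$ attain the second minimum in (4) at $z$. Let $T(z)$ be the set of $i$ for which $R_i$ does not contain $[\delta,1-\delta]$. Each such side incurs a fee of at least $\delta/(4d)$, while $\Phi(R)\le H(z)\le B$. Hence $|T(z)|\le m$.

If $y\in I^+$ agrees with $z$ on $T(z)$, then $\operatorname{dist}(y,R)=\operatorname{dist}(z,R)$, so $H(y)\le H(z)$. Thus $z$ maximizes $H$ on this slice of $I^+$. It also lies in the relative interior of the slice. A convex function with a maximum at a relative interior point is constant. $\square$

### 4.2 Choosing the Questions

The following *search* reads coordinates of an unknown point $z\in I$. Start with $A_0=\emptyset$. After $t$ rounds, the coordinates in $A_t$ are known. Let
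$$F_t=\{y\in I: y_i=z_i\text{ for all }i\in A_t\}.$$

- If $H$ is constant on $F_t$, stop. By convention, $A_{t'}=A_t$ for all $t'>t$.
- Otherwise choose, by a fixed rule, a minimizer $y^-$ and a maximizer $y^+$ of $H$ on $F_t$. Set $A_{t+1}=A_t\cup T(y^-)\cup T(y^+)$ and read the new coordinates.

Each round reads at most $2m$ coordinates.

**Lemma 3**
*The search stops within $m$ rounds. For every $t\ge0$,*
$$\sum_{i\notin A_t}|\partial_iH(z)|\le W_t:=\frac B{2\delta}(1+\delta)^{-t}.\tag{6}$$

*Proof.* Termination follows from the certificate argument of Blum and Impagliazzo [10]. If the search has not stopped, some $y\in\{y^-,y^+\}$ has $H(y)\ne H(z)$. Suppose that $T(y)\cap T(z)\subseteq A_t$. The point equal to $y$ on $T(y)$ and to $z$ elsewhere then agrees with $z$ on $T(z)$. By Lemma 2(c), its value is both $H(y)$ and $H(z)$, a contradiction. So every round reads a new element of $T(z)$.

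For (6), write $g=\nabla H(z)$ and $w_t=\sum_{i\notin A_t}|g_i|$. Lemma 2(a) gives $w_0\le W_0$. If the search has stopped at time $t$, then $H$ is constant on $F_t$, so $w_t=0$. Otherwise define
$$y_i=\begin{cases}y_i^-,&i\in A_{t+1},\\ z_i+\delta\operatorname{sign}(g_i),&i\notin A_{t+1}.\end{cases}$$
This point lies in $I^+$ and agrees with $y^-$ on $T(y^-)$. It also agrees with $z$ on $A_t$. Using minimality, Lemma 2(c) and convexity in turn,
$$H(z)\ge H(y^-)=H(y)\ge H(z)+\langle g,y-z\rangle\ge H(z)-(w_t-w_{t+1})+\delta w_{t+1}.$$
Hence $w_{t+1}\le w_t/(1+\delta)$. $\square$

The gradient records the expert's stake on each event. Lemma 3 says that every round uncovers a fixed fraction of the stake that is still hidden.

**Theorem 2**
*Fix $\gamma<\frac12$. If any mechanism $\gamma$-elicits a plan of depth $d$ with budget $B$, then the plan has an $(r,K)$-schedule with*
$$r=O(\log B),\qquad K=O(dB).$$
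*The constants depend only on $\gamma$.*

*Proof.* Take $\delta=(1-2\gamma)/4$, so that $\gamma'=\frac12$ and every $x\in\{0,1\}^N$ is $\gamma'$-clear. Let $r$ be the least integer with $W_r<\frac14$. Then $r=O(\log B)$. On input $x$, run $r$ rounds of the search on $z=\varphi(x)$. Each round reads at most $8dB/\delta$ bits.

Suppose $x$ and $x'$ give the same run, and let $z'=\varphi(x')$. Then $z$ and $z'$ agree on $A_r$. By convexity and (6), applied at each of the two points,
$$H\big(\tfrac{z+z'}2\big)\ge H(z)-\tfrac12W_r,\qquad H\big(\tfrac{z+z'}2\big)\ge H(z')-\tfrac12W_r.$$
So $J_H(z,z')<\frac18$, and Lemma 2(b) forces $f(x)=f(x')$. The run therefore determines the conclusion. $\square$

### 4.3 Eliciting Truthful Responses

Paying for this schedule through Theorem 1 would cost $(dB)^{O(\log B)}$. We now pay for the search with essentially the original budget, and make honesty exactly optimal.

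Run the search on the expert's answers, reading $z_i=\varphi(q_i)$. Let $z^{(t)}$ equal $z$ on $A_t$ and $\frac12$ elsewhere. Define the affine function
$$\ell_t(y)=H(z^{(t)})+\sum_{i\in A_t}\partial_iH(z^{(t)})\,(y_i-z_i),$$
and write $\ell$ for this function when the search stops.

Paying by $\ell$ rewards honesty, but finding $\ell$ may take $m$ rounds. We therefore stop early and correct the bias at random, as in unbiased Monte Carlo estimation [11]. Fix $\eta\in(0,\frac1{64}]$, and let $r$ be the least integer with
$$2W_r+2\sqrt{m\lambda W_r}\le\eta.\tag{7}$$
The *Localized Scoring Rule* (LSR) is as follows.

1. Run $r$ rounds of the search.
2. If some $\gamma'$-clear $p$ satisfies $H(\varphi(p))-\ell_r(\varphi(p))<\frac1{32}$, announce $f(p)$. Otherwise announce a fixed conclusion.
3. Draw $\xi\in\{0,1\}$ with $\Pr(\xi=1)=\eta$. If $\xi=1$, finish the search.
4. Ask the extra question of Section 3.1, and pay
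$$S=128\Big[\ell_r(\varphi(a))+\frac\xi\eta\big(\ell(\varphi(a))-\ell_r(\varphi(a))\big)\Big]+S^{\rm bank}.\tag{8}$$

**Theorem 3**
*Suppose any mechanism $\gamma$-elicits a plan of depth $d$ with budget $B$, and let $\delta,\eta$ be as above. Then the LSR is a J-SPSR that $\gamma'$-elicits the plan, where $\gamma'=\gamma/(1-4\delta)$. Moreover:*

1. *Its budget is $O(B/\delta)$.*
2. *It asks at most $8dB/\delta$ questions per round, and never uses more than $4dB/\delta+1$ rounds.*
3. *Whatever the answers, it announces the conclusion within $r=O\big(\delta^{-1}\log\frac{dB}{\delta\eta}\big)$ rounds. With probability at least $1-\eta$, it ends within one further round.*

*The constants are absolute. For fixed $\delta$ and $\eta=\min\{\frac1{64},\frac1m\}$, the budget is $O(B)$ and the expected number of rounds is $O(\log dB)$.*

*Proof.* Every sequence of answers is a run of the search on some point of $I$. Items 2 and 3 therefore follow from Lemma 3 and (7).

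**Approximating the final tangent**
Fix a pure strategy and consider the complete search it produces when $\xi=1$. Let $z$ consist of its rescaled answers, with $\frac12$ in the unasked coordinates. When the search stops, $g=\nabla H(z)$ vanishes on the unasked coordinates. Thus $\ell$ is the tangent to $H$ at $z$. In particular, $\ell\le H$ everywhere, and $\ell=H$ on the final set $F_t$.

Let $g'=\nabla H(z^{(r)})$. The points $z$ and $z^{(r)}$ give the same first $r$ rounds, so (6) applies to both with the same set $A_r$. They differ only outside $A_r$, by at most $\frac12$ in each coordinate. Hence
$$\langle g-g',z-z^{(r)}\rangle\le W_r.$$
Each gradient has at most $m$ nonzero entries. By (5) and Cauchy–Schwarz,
$$\|g-g'\|_1\le2\sqrt{m\lambda W_r}.$$

Let $\ell'$ be the full tangent at $z^{(r)}$. Convexity gives
$$0\le\ell(z)-\ell'(z)\le\langle g-g',z-z^{(r)}\rangle\le W_r.$$
By (6), we also have $|\ell'-\ell_r|\le W_r$ on the cube. Combining these bounds with (7) gives
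$$|\ell-\ell_r|\le\eta\quad\text{on }[0,1]^N.\tag{9}$$

**Bounding the payment**
Lemma 2(a) gives $|\ell|\le B+B/(2\delta)$ on the cube. By (9), the correction term inside the brackets in (8) has absolute value at most 1. This proves item 1. The payment uses only outcomes of events that were asked about.

**Honesty**
The bracket in (8) is affine in $a$, and the first $r$ rounds precede the draw of $\xi$. Under any belief with marginals $p$, the expectation of the bracket is therefore
$$\ell(\varphi(p))\le H(\varphi(p)).$$
Honest answers give equality, because they place $\varphi(p)$ in the final set $F_t$. Conditional on either value of $\xi$, equation (2) shows that honesty uniquely maximizes the expectation of $S^{\rm bank}$. So (8) is a J-SPSR.

**Reaching the right conclusion**
Suppose that $p$ and $p'$ both pass the test in step 2. Since $\ell_r$ is affine and $\ell_r\le H+\eta$,
$$J_H(\varphi(p),\varphi(p'))<\tfrac1{32}+\eta<\tfrac1{16}.$$
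Lemma 2(b) gives $f(p)=f(p')$, so the announcement is well defined.

Now let the true marginals $p$ be $\gamma'$-clear, and let a pure strategy produce a wrong conclusion. Then $p$ fails the test. By (9),
$$H(\varphi(p))-\ell(\varphi(p))\ge\tfrac1{32}-\eta\ge\tfrac1{64}.$$
Compared with honesty, this strategy loses at least 2 on the first term of (8) and gains nothing on the second. $\square$

The change from $\gamma$ to $\gamma'$ can be avoided if we give up the logarithmic bound on rounds.

**Corollary 1**
*Fix $\gamma<\frac12$. If any mechanism $\gamma$-elicits a plan of depth $d$ with budget $B$, then a J-SPSR $\gamma$-elicits it with budget $O(B^2)$ and $O(d^2B^4)$ questions in total.*

*Proof.* Put $\kappa=(1-2\gamma)/4$ and $\delta=\kappa/(128B)$. Then $\gamma'\le\gamma+2\delta\le\frac12-\kappa$.

Let $p,p'$ be $\gamma$-clear with different conclusions. Make each point $\gamma'$-clear by moving outward, to distance $\gamma'$ from $\frac12$, those coordinates on its path that are closer than that. Coordinates move by at most $2\delta$. The moved coordinates of both points, and of their midpoint, stay in $[\kappa/2,1-\kappa/2]$.

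Each of these three displacements can be extended by a factor $\kappa/(4\delta)$, from either end, without leaving the cube. The function $H\circ\varphi$ is convex with values in $[0,B]$, so each of its three values changes by at most $4\delta B/\kappa=\frac1{32}$. Lemma 2(b) now gives $J_H(\varphi(p),\varphi(p'))\ge\frac1{16}$.

The proof of Theorem 3 used only this weaker gap. It therefore applies with $\gamma$-clear points in step 2. The budget is $O(B/\delta)$, and there are at most $2m^2+1$ questions. $\square$

## 5 A General Characterization

The results so far identify the affordable plans. We state this first, and then show that the bounds are sharp and that allowing correlated beliefs is necessary.

### 5.1 Which Plans Are Affordable

Call a quantity *quasi-polynomial* if it is at most $2^{(\log d)^{O(1)}}$.

**Corollary 2**
*Fix $\gamma<\frac12$. For a family of plans of depth $d\to\infty$, the following are equivalent.*

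1. *Some mechanism $\gamma$-elicits the plan with quasi-polynomial budget.*
2. *A J-SPSR does so with quasi-polynomial budget and quasi-polynomially many questions.*
3. *The plan has a schedule with $(\log d)^{O(1)}$ rounds of quasi-polynomial size.*

*Proof.* Theorems 1 and 2 show that 1 and 3 are equivalent. Corollary 1 shows that 1 implies 2, and the converse is immediate. $\square$

### 5.2 Sharpness

**Theorem 4**
*Let $\gamma=\frac16$.*

*(a) For every $h\ge1$ and all large $k$, there is a plan of depth $hk$ that can be elicited with budget $9\cdot13^h$, and for which every schedule with $K<\lfloor e^{k/144}\rfloor$ has $r\ge h$.*

*(b) For all $h,b,k\ge1$, there is a plan of depth $d=hbk$ that can be elicited with budget $B=12hb2^b$, and for which every schedule with $r<h$ has $rK\ge dB/(12h^2b^2)$.*

By (a), $\Omega(\log B)$ rounds can be necessary even if rounds of any polynomial size are allowed. By (b) with $h=b^2$, a schedule with $O(\log B)$ rounds can require $K=\Omega(dB/\log^7B)$.

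### 5.3 Independent Beliefs

The analysis in [1] treats the outcomes of different questions as independent. Theorem 2 fails for mechanisms that may rely on this assumption.

**Theorem 5**
*Let $\gamma=\frac16$, and let $k$ be sufficiently large in terms of $h$. The plan of Theorem 4(a) requires budget $2^{\Omega(h)}$. If Definition 1 is imposed only on product beliefs, budget $16h+12$ suffices.*

Appendix B proves Theorems 4 and 5.

## 6 Discussion

The LSR has three advantages over the rules of [1].

1. It is strictly proper for every belief, whatever the correlations.
2. It applies to every deterministic plan. The general construction in [1] needs positive transition probabilities.
3. Its budget is bounded in terms of the best budget of any mechanism for the same plan.

It also has limitations.

1. It is an existence result. We give no efficient way to compute $H$.
2. Its unit incentive protects the conclusion. The incentive on an answer that does not affect the conclusion may be very small.
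3. Obtaining budget $O(B)$ and logarithmically many rounds together requires the slightly larger margin $\gamma'$.

Ling and Manek hypothesized that the payments of their rule grow linearly with depth. That hypothesis concerns independent outcomes and their own random transitions, and we do not decide it. Theorem 2 limits what any such rule can achieve once correlations are allowed. A plan elicited with budget $O(d)$ can always be carried out in $O(\log d)$ rounds of $O(d^2)$ questions.

### 6.1 Future Work

We do not know whether Theorem 3 holds with $\gamma'=\gamma$, or whether its rare long runs can be removed without losing exact honesty. It also remains to characterize the affordable plans under product beliefs. Theorem 5 shows that the answer must involve more than rounds, since independent outcomes can be used to check redundant answers.

## 7 Conclusion

When beliefs may be correlated, the cost of incentivizing an adaptive questionnaire is determined, up to a quasi-polynomial, by how well it can be run in parallel. Any mechanism with budget $B$ yields a schedule with $O(\log B)$ rounds, and it also yields a J-SPSR of polynomially related cost. Plans that need many rounds even with large batches are expensive under every payment scheme.

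## A Appendix: Proof of Theorem 1

Run the schedule on yes/no answers, and pay $c_t$ for each answer in round $t$ that matches its outcome. Set
$$U_r=0,\qquad c_t=\frac{U_t+2}{2\gamma},\qquad U_{t-1}=U_t+Kc_t.$$
Then $U_t$ bounds the total payment after round $t$, and $U_0+2=2(1+K/(2\gamma))^r$.

Let $p$ be $\gamma$-clear. If no answer contradicts the path of $p$, some $x\in\{0,1\}^N$ agrees with both the answers and that path. The schedule then announces $f(x)=f(p)$.

A wrong conclusion therefore requires an answer, in some round $t$, that contradicts the path. Correcting this answer gains at least $2\gamma c_t$ in that round and loses at most $U_t$ afterwards. The net gain is at least 2. $\square$

## B Appendix: Proofs of Sharpness

Both examples are variants of pointer chasing [12]. A *bet* on an event pays $6$ if it occurs and $-6$ otherwise. Its expected value is at least $2$ if the event has probability at least $\frac23$, and at most $-2$ if the probability is at most $\frac13$.

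### B.1 Proof of Theorem 4(a)

Choose $M=\lfloor e^{k/144}\rfloor\ge2$ codewords in $\{0,1\}^k$ at pairwise distance at least $k/4$. Greedy selection succeeds because, by Hoeffding's inequality, a ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of all words.

Take an $M$-ary tree with $h$ levels, with children indexed by codewords. Each node has its own block of $k$ events. Starting at the root, the plan reads the whole current block. If the block is not a codeword, the plan concludes $\bot$. Otherwise it continues to the corresponding child. After reading $h$ codewords, it concludes with their list.

**Rounds** Suppose $K<M$. An adversary maintains a current node whose subtree is entirely unread. In each round, some child's subtree receives no question. The adversary fixes the current block to that child's codeword and moves there. It answers 0 to every question whose value it has not fixed. After $h-1$ rounds the current block is unread, so the conclusion is undetermined.

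**Budget** The expert names codewords $\alpha_1,\dots,\alpha_h$, which specify a route through the tree. At level $t$, he receives $c_t=96\cdot13^{h-t}$ times the fraction of outcomes in that level's block that match $\alpha_t$. He may also place one bet that a specified outcome on his route *differs* from his codeword. The mechanism announces $\bot$ if he bets, and his list otherwise. The payments have range at most $8(13^h-1)+12\le9\cdot13^h$.

Fix a clear belief. Let $t^*$ be the level at which the plan meets a non-codeword, with $t^*=h+1$ if it meets none. There are three ways to reach a wrong conclusion.

1. The list first departs from the true codewords at a level $t<t^*$. Correcting $\alpha_t$ gains at least $c_t\cdot\frac14\cdot\frac13=8\cdot13^{h-t}$. Later levels lose at most $\sum_{s>t}c_s=8\cdot13^{h-t}-8$, and dropping any bet loses at most 6. The net gain is at least 2.
2. The list is correct, $t^*=h+1$, and he bets. Dropping the bet gains at least 2.
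3. The list is correct before level $t^*\le h$, and he does not bet. Some bit of $\alpha_{t^*}$ contradicts his belief, and betting against it gains at least 2. $\square$

### B.2 Proof of Theorem 4(b)

Take $h$ layers of $2^b$ nodes. Each node stores $b$ bits, and each bit is the OR of its own group of $k$ events. The plan starts at a fixed node of the first layer. It reads all events at the current node and uses the $b$ bits as an address in the next layer. Its conclusion is the content of the node reached in the last layer.

**Budget** For each of the $hb2^b$ groups, the expert either passes, claiming 0, or bets on one of its events, claiming 1. The mechanism follows the claimed addresses. A wrong conclusion requires a false claim about a group on the true route, and correcting that claim gains at least 2. The payments have range at most $12hb2^b$.

**Rounds** Suppose $rK<k2^b$. Call a node *open* once one of its groups has been read completely. Fewer than $2^b$ nodes ever become open.

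The adversary maintains a current node that is not open. In each round, it picks a node of the next layer that will still not be open after this round. Every group at the current node had an unread event before the round, so the adversary can fix the current node to point to the chosen one. It does so and moves there, answering 0 to every question whose value it has not fixed.

After $h-1$ rounds the conclusion is undetermined. Hence $r<h$ forces $rK\ge k2^b=dB/(12h^2b^2)$. $\square$

### B.3 Proof of Theorem 5

Let $B\le9\cdot13^h$ be a budget with which the plan of Appendix B.1 can be elicited. Theorem 2 gives a schedule with $O(\log B)$ rounds of size $O(hk13^h)$. For large $k$ this size is below $M$, so Theorem 4(a) gives $h=O(\log B)$.

For product beliefs, keep the messages, the bet and the announcement of Appendix B.1. Replace the other payments by $16L$. Here $L$ is the length of the longest prefix of the expert's route on which each $\alpha_t$ is the unique nearest codeword to the outcomes of its block. The budget is $16h+12$.

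Consider a true node at a level $t<t^*$. By Hoeffding's inequality, a given false codeword is at least as close to the outcomes as the true one with probability at most $e^{-k/72}$. Decoding therefore fails with probability at most $\varepsilon=e^{-k/144}$. Take $k$ large enough that $\varepsilon\le1/(4h^2)$.

A list that first departs from the truth at level $t<t^*$ has $\mathbb EL\le t-1+h\varepsilon$. A list that is correct through level $t$ has $\mathbb EL\ge t-h^2\varepsilon$. Correcting the list and dropping any bet thus gains at least
$$16(1-2h^2\varepsilon)-6\ge2.$$
Cases 2 and 3 of Appendix B.1 are unchanged. $\square$
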